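# WHOSE LOSS GOES DOWN? A SHARP THRESHOLD FOR PLUG-IN STEP CERTIFICATES IN FEDERATED ZEROTH-ORDER OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ProbFedZO certifies a step when the decrease predicted by a polynomial surrogate survives a penalty of $\kappa$ standard errors, estimated from $m$ of the $N$ clients. Without further assumptions this plug-in test cannot protect the global objective, because one absent client can reverse any decrease. We ask how many clients must be left out of the objective for the certificate to become true. Let the surrogate have degree $p$ in $r$ variables, let $m\le N/2$, and allow $h$ clients to be left out. For every population, the probability that some step is falsely certified is at most

$$
p^r(2+L/r)^{Cr}e^{-L},\qquad L=\min\Big\{\frac{\kappa^2}{2(1+\kappa^2/m)},\ h\log\frac{N}{N-m}\Big\},
$$

where $C$ is an absolute constant. No moment, range or symmetry condition is used. For large populations the bound is attained up to the middle factor. To leading order, it is therefore necessary and sufficient that both $\kappa^2/2$ and $h\log\frac N{N-m}$ reach $r\log p+\log(1/\delta)$. The same test run with the exact covariance needs $\kappa^2$ of order $\binom{r+p}{p}/\delta$, even if almost half of the clients are left out.

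## 1 INTRODUCTION

In federated zeroth-order optimization, clients report loss values at a few shared probe points, and the server must turn these values into a step. ProbFedZO (Anonymous, 2026) fits a polynomial surrogate to the reports of a random sample of clients. It then searches for a step that passes an Armijo test with a margin of $\kappa$ standard errors. The direction, the step size and the standard errors all come from the same sample.

Two variants of this test have been analyzed. One uses the exact covariance, which the server does not know. The other inflates the sample covariance using a known bound on all responses. For both, the analysis asks for $\kappa^2\ge d^{\rm eff}/\delta$, where the effective dimension $d^{\rm eff}$ can be as large as $\binom{r+p}{p}-1$. The algorithm actually runs a third variant, with the uninflated sample covariance, and its certification is left open.

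For arbitrary clients and the full objective, that problem has a negative answer. A given client is absent with probability $1-m/N$, and its loss can rise by any amount. This objection concerns a single client, however, and leaves open whether the test says something exact about the others. We therefore ask:

> *How many clients must be left out so that every step certified by the plug-in test decreases the average loss of the rest?*

The answer could plausibly be "almost all of them". The sample mean can be dominated by a few clients who gain a great deal, the sample covariance can be singular, and the step is selected after both are seen. We show that a fraction of order $1/m$ suffices, and we determine its leading constant.

We prove the following.

- **An assumption-free guarantee:** The unmodified test is valid for all but $h$ clients, simultaneously over all steps (Theorem 1). Selecting the step from the data costs $r\log p$ in the exponent, up to a lower-order term that does not grow with $m$ or $N$.
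- **A matching converse:** The leading constants for $\kappa$, for $h$ and for $r\log p$ are all optimal (Theorem 2). There is no first-order trade-off between a larger margin and fewer exclusions. An exclusion count of the same order is needed for the particular step that ProbFedZO takes (Proposition 1).
- **A separation from the exact covariance:** Replacing the estimated covariance by the true one raises the required $\kappa^2$ from order $r\log p+\log(1/\delta)$ to order $\binom{r+p}{p}/\delta$ (Proposition 2).

## 2 RELATED WORKS

**Studentized bounds.** Nontrivial confidence bounds for an unrestricted mean do not exist (Bahadur & Savage, 1956), so positive results restrict the population. Pinelis (1994) assumes symmetry. Bardenet & Maillard (2015) and Shekhar & Ramdas (2026) treat bounded populations sampled without replacement. Building on Shao (1997), Van Parys & Zwart (2025) obtain the Gaussian exponent for a Studentized bound, asymptotically and for one fixed distribution with finite variance. We obtain that exponent in finite samples, uniformly over populations and over a polynomial family, for a trimmed target.

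**Uniform bounds with empirical normalization.** The closest inequalities are those of Maurer & Pontil (2009, Theorem 6) and Portier (2026). Both concern bounded functions. They pay for uniformity through a covering number or a shatter coefficient, which for polynomial families contributes a term of order $r\log m$, and their leading constants exceed the Gaussian one. For polynomial families, Theorem 1 removes the $\log m$, has optimal leading constants and needs no bound on the functions.

**Trimming.** Oliveira & Resende (2023) trim the sample to estimate means uniformly under moment conditions. Dang et al. (2023) describe the difficulty of estimating one scalar mean through the population trimmed by a mass of order $\log(1/\delta)/m$. We use the same scale. Distribution-free intervals for a single trimmed mean are also known to exist (see arXiv:2612.40279). Our question is whether a given *untrimmed* statistic covers a trimmed target after an adaptive search.

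**Covering numbers.** Our proof covers a variety in a metric that saturates in each coordinate. Zhang & Kileel (2023) treat the Euclidean metric, and the nets of Clarkson et al. (2019) for saturating losses grow with the number of coordinates. We use Gromov's (2003) device of packing a complex variety by Lelong's inequality, together with a localized volume bound.

## 3 THE PLUG-IN TEST AND TRIMMED POPULATIONS

### 3.1 Setup and Notation

We fix one round and condition on the model $\mathbf w$, the subspace basis $\mathbf V$ and the probes. The sample $S$ is a uniformly random $m$-subset of $[N]$, with $2\le m\le N/2$. Write

$$
f=m/N,\qquad q=1-f,\qquad \ell=\log(1/q)\ge f .
$$

Steps lie in $\Omega=\{z\in\mathbb R^r:\|z\|\le\Delta\}$. The Armijo constant is $c\in(0,1)$, and $p\ge2$. The letter $C$ denotes absolute constants whose value may change.

The surrogate is linear in the responses. It is therefore the sample average of the surrogates $P_i$ that would be fitted to the individual clients. Each $P_i$ is a polynomial of degree at most $p$ with $P_i(0)=0$, and **we assume nothing else about them**. The slope and Armijo residual of client $i$ are

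$$
s_i(z)=-\nabla P_i(0)^\top z,\qquad R_i(z)=P_i(z)+c\,s_i(z).
$$

We write $P(z),s(z),R(z)\in\mathbb R^N$ for the vectors over all clients.

### 3.2 Certified steps

For $x\in\mathbb R^N$ and $\kappa>0$, put

$$
\bar x=\frac1m\sum_{i\in S}x_i,\qquad
\widehat\sigma(x)^2=\frac{q}{m(m-1)}\sum_{i\in S}(x_i-\bar x)^2,\qquad
U(x)=\bar x+\kappa\widehat\sigma(x).
$$

A step $z$ is *certified* if

$$
\underline s(z):=-U(-s(z))>0\qquad\text{and}\qquad U(R(z))\le0. \tag{1}
$$

At $z=\eta\mathbf d$, these are tests (12) and (13) of Anonymous (2026). ProbFedZO uses $\mathbf d=-|\widehat{\mathbf H}|_{\epsilon_H}^{-1}\widehat{\mathbf g}$. Here $\widehat{\mathbf g}$ and $\widehat{\mathbf H}$ are the surrogate's gradient and Hessian at the origin, and each eigenvalue is replaced by the larger of its modulus and $\epsilon_H$. It takes the largest certified $\eta$ on a grid in $(0,\eta_{\max}]$, where $\eta_{\max}=\min\{\eta_0,\Delta/\|\mathbf d\|\}$.

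### 3.3 Leaving clients out

For an integer $0\le h<N$, let $\operatorname{trim}_h(x)$ be the average of the $N-h$ smallest entries of $x$. Equivalently,

$$
\operatorname{trim}_h(x)=\min_{\pi\in\Pi_h}\langle\pi,x\rangle,\qquad
\Pi_h=\Big\{\pi:\ 0\le\pi_i\le\tfrac1{N-h},\ \textstyle\sum_i\pi_i=1\Big\}.
$$

A certified step is *$h$-false* if $\operatorname{trim}_h(P(z))>0$, that is, if it increases the average surrogate of every set of $N-h$ clients. Let $\Psi$ be the supremum, over all populations, of the probability that some step in $\Omega$ is $h$-false.

## 4 THEORETICAL GUARANTEES

A certificate can fail because the sample mean fluctuates by more than $\kappa$ standard errors, or because the sample misses more than $h$ clients whom the step harms. These two events have the exponents in

$$
L=\min\Big\{\frac{\kappa^2}{2(1+\kappa^2/m)},\ h\ell\Big\}. \tag{2}
$$

The main result says that, to leading order, no population does worse than the worse of the two. Proofs are in the appendix.

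### 4.1 Validity for every population

**Theorem 1** (Simultaneous plug-in control). *With probability at least $1-p^r(2+L/r)^{Cr}e^{-L}$, for every $z\in\mathbb R^r$ there is $\pi\in\Pi_h$ such that*

$$
\langle\pi,R(z)\rangle\le U(R(z))\qquad\text{and}\qquad\langle\pi,s(z)\rangle\ge\underline s(z). \tag{3}
$$

*On this event every certified step satisfies $\operatorname{trim}_h(P(z))\le-c\,\underline s(z)<0$. In particular, $\Psi\le p^r(2+L/r)^{Cr}e^{-L}$.*

The inequalities (3) are the two conditions (16) of Anonymous (2026), with $\pi$ in place of the uniform weights.

**Corollary 1** (Calibration and true decrease). *Let $\delta\in(0,1)$, $A=r\log p+\log(1/\delta)$ and $L_*=A+C_1r\log(2+A/r)$, where $C_1$ is a suitable absolute constant. Suppose $m>2L_*$, and set*

$$
\kappa^2=\frac{2L_*}{1-2L_*/m},\qquad h=\lceil L_*/\ell\rceil\le\lceil NL_*/m\rceil .
$$

*Then the event of Theorem 1 has probability at least $1-\delta$.*

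*Suppose also that $|F_i(\mathbf w+\mathbf Vz)-F_i(\mathbf w)-P_i(z)|\le\varepsilon\|z\|$ on $\Omega$ for each client loss $F_i$. On that event, for every certified $z\in\Omega$, there are $N-h$ clients whose average loss changes by at most $-c\,\underline s(z)+\varepsilon\|z\|$.*

Lemma 10 of Anonymous (2026), applied to one client at a time, gives $\varepsilon=O(\Delta^p)$ for poised probes, zero ridge and losses with a Lipschitz $p$th derivative. If the step raises no client's loss by more than $B$, the global objective changes by at most

$$
(1-h/N)\big(-c\,\underline s(z)+\varepsilon\|z\|\big)+Bh/N .
$$

The server does not need to know $B$.

**Remark 1** (Bounded families). The proof of (3) uses only that the entries of $R$ and $s$ are polynomials of degree at most $p$. Let $x(z)$ be any such vector, and calibrate as in Corollary 1. With probability at least $1-\delta$, for all $z$ with $x(z)\in[0,1]^N$,

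$$
\frac1N\sum_{i=1}^Nx_i(z)\le\bar x(z)+\kappa\,\widehat\sigma(x(z))+\frac{L_*}m+\frac1N .
$$

This is a uniform empirical Bernstein inequality with the Gaussian constant, the finite-population correction and no $\log m$.

### 4.2 Sharpness

Let $\overline\Phi$ denote the standard normal tail.

**Theorem 2** (Matching lower bound). *Fix $r,p,\kappa,h$. Let $N\to\infty$ with $m/N\to f_0\in(0,1/2]$, and let $L_0$ be the limit of $L$. Then*

$$
\liminf\Psi\ge\big(1-e^{-(p-1)\varpi}\big)^r,\qquad
\varpi=\max\big\{\overline\Phi(\kappa/\sqrt r),\ (1-f_0)^{h/r+1}\big\}. \tag{4}
$$

*Consequently, every limit point of $\log\Psi$ lies within $Cr\log(2+L_0/r)$ of $-[L_0-r\log p]_+$. For fixed $r$ and $\delta\le1/2$, the requirement $\limsup\Psi\le\delta$ forces $L_0\ge(1-o(1))A$ as $A\to\infty$.*

Thus $\kappa^2\sim2A$ and $h\ell\sim A$ are separately necessary and jointly sufficient.

Theorem 2 allows an arbitrary search over steps. The next result shows that the direction used by ProbFedZO already carries enough information about the sample to force $h$ of order $(N/m)\,r\log p$.

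**Proposition 1** (The step actually taken). *Suppose the grid contains $\eta_{\max}$. Let $p\ge10$, $n=\lfloor\log_8(p-2)\rfloor$ and $h<rn\lfloor1/f_0\rfloor/8$. In the limit of Theorem 2, there are populations on which ProbFedZO takes an $h$-false step with limiting probability at least $1-2re^{-n/32}$.*

### 4.3 The exact covariance is worse

The *exact-covariance test* is (1) with $\widehat\sigma(x)$ replaced by the true standard deviation of $\bar x$.

**Proposition 2** (Separation). *Let $D=\binom{r+p}p-r-1$, $\kappa\ge1$, $m\ge D$, $N=\lceil4\kappa^2\rceil m$ and $h<N/2$. For some population, the exact-covariance test certifies an $h$-false step with probability at least $1-e^{-D/(5\kappa^2)}$. A failure probability of at most $\delta\le1/2$ therefore requires $\kappa^2\ge D/(10\delta)$.*

The cause is a rare client with a very large gain. When it is sampled, it moves the mean by many true standard errors. It moves the mean by only about one *estimated* standard error, because it inflates the estimate as well.

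## 5 CONCLUSION

The plug-in test of ProbFedZO certifies descent for all but a fraction of about $(r\log p+\log(1/\delta))/m$ of the clients, for every population. The margin and the number of exclusions have matching upper and lower bounds to leading order, and estimating the covariance is what makes the small margin sufficient.

The excluded clients may depend on the step and on the round, so this is a per-step guarantee and does not imply convergence. We have not optimized $C$, and our proof gives no useful number at the sample sizes $m\in\{10,20\}$ used in the ProbFedZO experiments. We have also not determined the sharp constant in Proposition 1 or treated $m>N/2$.

# A GUIDE TO THE APPENDIX

Appendix B proves a packing bound that does not depend on the number of clients. Appendix C uses it to control a family of likelihood ratios for the sampling design. Appendix D shows that any failure of (3) produces a ratio of size nearly $e^L$, which proves Theorem 1 and Corollary 1. Appendix E constructs the populations for Theorem 2 and Propositions 1 and 2.

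# B PACKING A VARIETY IN THE CHORDAL METRIC

The chordal distance on the Riemann sphere is

$$
\chi(a,b)=\frac{|a-b|}{\sqrt{(1+|a|^2)(1+|b|^2)}} .
$$

For $u,v\in\mathbb C^n$, put

$$
d(u,v)^2=\sum_i\chi(u_i,v_i)^2,\qquad \mu(u)=d(u,0)^2=\sum_i\frac{|u_i|^2}{1+|u_i|^2}.
$$

Write $dd^c=\frac{\mathrm i}{2\pi}\partial\bar\partial$ and $\omega_0=dd^c\|u\|^2$, and abbreviate plurisubharmonic to psh. We use three standard facts.

- **(F1)** If $W\subset\mathbb C^n$ is an analytic set of pure dimension $k$ containing $0$, then $\int_{W\cap\{\|u\|<\rho\}}\omega_0^k\ge\rho^{2k}$ (Lelong; see Demailly, 2012, Chapter III, §5).
- **(F2)** If $v(\zeta,u)$ is psh on $\{\operatorname{Re}\zeta<0\}\times\mathbb C^n$, bounded below and independent of $\operatorname{Im}\zeta$, then $\inf_\zeta v(\zeta,u)$ is psh (Kiselman, 1978).
- **(F3)** If $\mathcal V\subset\mathbb C^n$ is an irreducible variety of dimension $k$, and $v$ is psh with $v-\log(1+\|u\|^2)$ bounded, then $\int_{\mathcal V}(dd^cv)^k=\deg\mathcal V$ (see Hart & Ma'u, 2018, Theorem 4.8, in a different normalization).

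**Lemma 1** (Packing). *Let $\mathcal V\subset\mathbb C^n$ be an irreducible variety of dimension at most $k$ and degree at most $\nu$, and let $\Gamma,\rho>0$. A subset of $\mathcal V\cap\{\mu\le\Gamma\}$ with pairwise $d$-distances at least $2\rho$ has at most*

$$
\nu\,e^{2\rho^2}\big(1+\sqrt\Gamma/\rho\big)^{2k}
$$

*points.*

*Proof.* The case of a point is trivial and the bound increases with $k$, so assume $\dim\mathcal V=k\ge1$. Let $\varphi(u)=\sum_i\log(1+|u_i|^2)$ and $\omega=dd^c\varphi$.

*Step 1: volume of a sublevel set.* We claim that for all $b>0$,

$$
\int_{\mathcal V\cap\{\mu<b\}}\omega^k\le\nu b^k. \tag{5}
$$

Define $\varphi_b(u)=\inf_{t<0}[\varphi(e^{t/2}u)-bt]$, which is psh by (F2). The bracket is nonnegative, and the choice $t=-\log(1+\|u\|^2)$ gives

$$
0\le\varphi_b(u)\le1+b\log(1+\|u\|^2).
$$

The derivative of the bracket in $t$ is $\mu(e^{t/2}u)-b\le\mu(u)-b$. Hence $\varphi_b=\varphi$ on $\{\mu<b\}$.

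For $j>0$, let $v_j=\max\{\varphi_b,\ b\log(1+\|u\|^2)-j\}$. By (F3) applied to $v_j/b$, the positive measure $(dd^cv_j)^k$ has mass at most $\nu b^k$ on $\mathcal V$. On the open set where $\mu<b$ and $b\log(1+\|u\|^2)<j$, we have $v_j=\varphi$. Letting $j\to\infty$ proves (5).

*Step 2: volume of a ball.* Fix $a\in\mathcal V$. The maps $u_i\mapsto(u_i-a_i)/(1+\overline{a_i}u_i)$ are rotations of the Riemann sphere, so they preserve $d$ and $\omega$. They carry the closure of $\mathcal V$ in $(\mathbb P^1)^n$ to a variety whose affine part $W$ contains $0$. On both varieties, the points at infinity form a null set.

The form $\omega$ arises from $\omega_0$ by multiplying its $i$th summand by $(1+|u_i|^2)^{-2}\le1$. Expanding the $k$th power gives terms that are each nonnegative on $W$ and that each use a coordinate at most once. Thus on $W$,

$$
\omega^k\ge\prod_i(1+|u_i|^2)^{-2}\,\omega_0^k\ge e^{-2\|u\|^2}\omega_0^k .
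$$

Since $d(u,0)\le\|u\|$, (F1) gives

$$
\int_{\mathcal V\cap\{d(\cdot,a)<\rho\}}\omega^k\ge e^{-2\rho^2}\rho^{2k}. \tag{6}
$$

*Step 3: comparison.* The open $\rho$-balls around the given points are disjoint and lie in $\{\mu<(\sqrt\Gamma+\rho)^2\}$. Divide (5) by (6). □

We apply the lemma to

$$
\mathcal K=\{\alpha R(z)+\beta s(z)+\gamma\mathbf 1:\ z\in\mathbb R^r,\ \alpha,\beta,\gamma\in\mathbb R\}\subset\mathbb R^N .
$$

This set is a linear image of the vectors $(\alpha,\beta,\gamma)\otimes(z^{\mathbf j})_{|\mathbf j|\le p}$. These lie on the affine cone over the Segre–Veronese embedding of $\mathbb P^2\times\mathbb P^r$ of bidegree $(1,p)$, whose dimension and degree are

$$
k=r+3,\qquad \nu=\binom{r+2}2p^r. \tag{7}
$$

Taking the Zariski closure of a linear image preserves irreducibility and increases neither dimension nor degree (Heintz, 1983, Lemma 2). Lemma 1 therefore applies, with the values (7), to the restriction of $\mathcal K$ to any set of coordinates. We keep these values of $k$ and $\nu$ from now on.

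# C UNIFORM CONTROL OF LIKELIHOOD RATIOS

For $T\subseteq[N]$ containing $S$, write $f_T=m/|T|$, and let $u_T$ denote the restriction of a vector $u$ to $T$. Define

$$
\Lambda_T(a)=\sum_{i\in S}a_i-\sum_{i\in T}\log(1-f_T+f_Te^{a_i}),\qquad
X_T(a)=\sum_{i\in S}a_i-f_T\sum_{i\in T}a_i .
$$

### C.1 A fixed vector

**Lemma 2** (Exponential moments). *Let $S$ be a uniform $m$-subset of a fixed $T$, with $f_T\le1/2$, and let $a\in\mathbb R^T$.*

(i) $\mathbb E\,e^{X_T(a)}\le e^{\|a\|^2/4}$.

(ii) *If all $a_i\le1$, then $\mathbb E\,e^{\Lambda_T(a)}\le C$.*

*Proof.* (i) Suppose first that $a\ge0$. Expand $\prod_{i\in S}(1+(e^{a_i}-1))$ and use $\Pr(I\subseteq S)\le f_T^{|I|}$. This bounds the moment by the one for independent inclusions, so Hoeffding's lemma gives $\mathbb Ee^{X_T(a)}\le e^{\|a\|^2/8}$. For $a\le0$, apply the same argument to $T\setminus S$. In general, split $a$ into its positive and negative parts and use Cauchy–Schwarz.

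(ii) We view $S$ as an independent sample conditioned on its size (Erdős & Rényi, 1959). Let $Z_0$ be binomial with parameters $|T|$ and $f_T$. Let $Z$ be a sum of independent Bernoulli variables with parameters $f_Te^{a_i}/(1-f_T+f_Te^{a_i})$. Since $e^{\Lambda_T(a)}$ is the likelihood ratio of the two independent designs,

$$
\mathbb E\,e^{\Lambda_T(a)}=\Pr(Z=m)/\Pr(Z_0=m).
$$

By Stirling's formula, the denominator is at least $1/(C\sqrt m)$.

If $\mathbb EZ\le m/2$, Chebyshev's inequality bounds the numerator by $2/m$. Otherwise $\operatorname{Var}Z\ge m/8$, because each parameter is at most $e/(1+e)<3/4$. Then $|\mathbb Ee^{\mathrm itZ}|\le e^{-m(1-\cos t)/8}$, and Fourier inversion bounds the numerator by $C/\sqrt m$. □

### C.2 All vectors at once

**Lemma 3** (Uniform likelihood-ratio bound). *Let $J\ge2$ be an integer. Let $\phi:\mathbb R\to(-\infty,1]$ satisfy $\phi(0)=0$ and $|\phi(x)-\phi(y)|\le J\chi(x,y)$, and apply it coordinatewise. For $0\le t\le Jk$, the probability that some $u\in\mathcal K$ satisfies*

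$$
\mu(u_S)\le Jk,\qquad f\mu(u)\le Jk,\qquad \Lambda_{[N]}(\phi(u))\ge t \tag{8}
$$

*is at most $\nu J^{Ck}e^{-t}$.*

*Proof.* We may assume $\log\nu\le t$, since the bound is trivial otherwise. To keep the coefficient of $t$ equal to one, we use a ghost sample much larger than $S$, as in Devroye (1982).

Put $M=8J^3$, $n=\min\{N,Mm\}$ and $\Gamma=8MJk=64J^4k$. Given $S$, draw $T$ uniformly among the $n$-sets containing $S$. Given $T$, the set $S$ is then a uniform $m$-subset of $T$, and $f_T\le1/2$.

*Step 1: passing to $T$.* Fix $S$ and a vector $u$ satisfying (8), and let $a=\phi(u)$. We claim that with conditional probability at least $1/2$,

$$
\mu(u_T)\le\Gamma\qquad\text{and}\qquad\Lambda_T(a)\ge t-3k. \tag{9}
$$

If $n=N$, then $f\ge1/M$ and (9) follows directly from (8). So assume $n<N$, which gives $f<f_T=1/M$.

Since $|a_i|\le J\chi(u_i,0)$, both $\sum_Sa_i^2$ and $f\sum_{[N]}a_i^2$ are at most $J^3k$. Put $b_i=e^{a_i}-1$. As $a_i\le1$, we have $|b_i|\le2|a_i|$ and $b_i-a_i\le a_i^2$. For $y\ge-1/2$, we have $y-y^2\le\log(1+y)\le y$. Therefore

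$$
\sum_Sa_i-f\sum_{[N]}b_i\ge t-f^2\sum_{[N]}b_i^2\ge t-\frac k2,
\qquad
\Lambda_T(a)\ge Y:=\sum_Sa_i-f_T\sum_Tb_i .
$$

Each client outside $S$ enters $T$ with probability $\gamma=(n-m)/(N-m)\le Mf$. Let $\beta=f_T(1-\gamma)\le1/M$. The identity $\gamma N+(1-\gamma)m=n$ gives $f_T\gamma=(1-\beta)f$. Hence

$$
\mathbb E[Y\mid S]=(1-\beta)\Big(\sum_Sa_i-f\sum_{[N]}b_i\Big)-\beta\sum_S(b_i-a_i)
\ge t-\frac k2-\frac{Jk}M-\frac{J^3k}M\ge t-k .
$$

The variance formula for sampling without replacement gives

$$
\operatorname{Var}(Y\mid S)\le f_T^2\gamma\sum_{[N]}b_i^2\le 4J^3k/M=k/2 .
$$

By Chebyshev's inequality, $Y<t-3k$ has conditional probability at most $1/8$. Also $\mathbb E[\mu(u_T)\mid S]\le Jk+MJk\le\Gamma/4$, so $\mu(u_T)>\Gamma$ has conditional probability at most $1/4$. This proves the claim.

It now suffices to fix $T$ and bound the probability that $\Lambda_T(a)\ge t-3k$ for some $a$ in

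$$
\mathcal A=\{\phi(u_T):u\in\mathcal K,\ \mu(u_T)\le\Gamma\}.
$$

This reduction costs a factor of two.

*Step 2: a net.* Elements of $\mathcal A$ have Euclidean norm at most $J\sqrt\Gamma=8J^3\sqrt k$. For $\epsilon\le\sqrt k$, apply Lemma 1 with $\rho=\epsilon/(2J)$. It shows that an $\epsilon$-separated subset of $\mathcal A$ has at most

$$
\mathcal N(\epsilon)=\nu e^k\big(1+16J^3\sqrt k/\epsilon\big)^{2k}
$$

points. Take a maximal $\epsilon_0$-separated subset, with $\epsilon_0=\sqrt k/J^3$. It has at most $\nu J^{Ck}$ points, and the cells $\{a\in\mathcal A:\|a-a'\|\le\epsilon_0\}$ around its points $a'$ cover $\mathcal A$.

*Step 3: one cell.* Write $\Lambda_T(a)=X_T(a)-\sum_T\vartheta(a_i)$, where $\vartheta(y)=\log(1-f_T+f_Te^y)-f_Ty$. We have $\vartheta'(0)=0$ and $0\le\vartheta''\le1/4$. On the cell of $a'$, the sum $\sum_T\vartheta(a_i)$ therefore differs from its value at $a'$ by at most $\frac14\cdot8J^3\sqrt k\,\epsilon_0=2k$.

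By Lemma 2(i), the linear process $X_T$ has sub-Gaussian increments in the Euclidean metric. Dudley's tail inequality (Vershynin, 2018, Theorem 8.1.6) shows that, with probability at least $1-2e^{-t}$, its oscillation on the cell is at most

$$
C\Big(\int_0^{2\epsilon_0}\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon+\epsilon_0\sqrt t\Big)\le C\epsilon_0\sqrt{Jk}\le Ck .
$$

Here we used $\log\nu\le t\le Jk$.

On that event, $\Lambda_T(a)\ge t-3k$ somewhere in the cell forces $\Lambda_T(a')\ge t-Ck$. By Lemma 2(ii) and Markov's inequality, the latter has probability at most $Ce^{Ck-t}$. A union bound over the cells completes the proof. □

# D PROOFS OF THE UPPER BOUNDS

### D.1 A scalar inequality

Let $u_*=\ell/f$, which lies in $[1,2\log2]$. For $0<\theta<1$, define

$$
\phi_\theta(u)=-\min\Big\{u+\frac{qu^2}{2\theta},\ \frac3\theta\Big\}.
$$

The next lemma is a finite-population version of the quadratic bounds on $\log(1-u)$ used for empirical Bernstein inequalities (see Fan et al., 2015).

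**Lemma 4** (Tilting). *We have $\phi_\theta(0)=0$, $\phi_\theta\le1$ and $|\phi_\theta(x)-\phi_\theta(y)|\le(410/\theta)\chi(x,y)$. Moreover, for all real $u$,*

$$
-\log\big(q+fe^{\phi_\theta(u)}\big)\ge f\min\{u,(1-\theta)u_*\}. \tag{10}
$$

*Proof. Step 1: regularity.* The maximum of $\phi_\theta$ is $\theta/(2q)\le1$. For $|u|\ge6$,

$$
u+\frac{qu^2}{2\theta}\ge\frac{u^2/4-|u|}\theta\ge\frac3\theta ,
$$

so $\phi_\theta=-3/\theta$ there. On $[-6,6]$ it is $(7/\theta)$-Lipschitz. It is therefore $(37\cdot7/\theta)$-Lipschitz as a function of $\arctan u$ on the circle $\mathbb R/\pi\mathbb Z$. Distance on this circle is at most $(\pi/2)\chi$, and $259\pi/2<410$.

*Step 2: the exact tilt.* For $u<u_*$, let $\psi(u)=-\log\big((e^{-fu}-q)/f\big)$, so that $-\log(q+fe^{-\psi(u)})=fu$. This function is increasing, with $\psi(0)=0$, $\psi'(0)=1$, $\psi''(0)=q$ and

$$
\psi''(u)=\frac{f^2}{4\sinh^2\big((1-u/u_*)\ell/2\big)} .
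$$

For $u\le0$ we have $\psi''\le q$, so $\psi(u)\le u+qu^2/2$.

The function $\sinh^2(y)/y^3$ decreases on $(0,1]$, because $y\coth y\le1+y^2/3<3/2$ there. Hence $\psi''(u)\le q(1-u/u_*)^{-3}$ for $0\le u<u_*$. Integrating twice gives $\psi(u)\le u+qu^2/(2(1-u/u_*))$. Together,

$$
\psi(u)\le u+\frac{qu^2}{2\theta}\qquad\text{for all }u\le(1-\theta)u_* .
$$

*Step 3: truncation.* The right side increases for $u\ge0$. At $u=(1-\theta)u_*$ it is at most $(u_*+u_*^2/2)/\theta<3/\theta$. Thus $-\phi_\theta(u)\ge\psi(\min\{u,(1-\theta)u_*\})$ for every $u$, which is (10). □

### D.2 Proof of Theorem 1

Since $k\le4r$, the theorem is trivial for $L<k$ once $C$ is large. Assume $L\ge k$, and put $G=\lceil L/k\rceil+1$. We bound the probability that the following statement fails:

$$
\operatorname{trim}_h(x)\le U(x)\qquad\text{for all }x\in\mathcal K. \tag{11}
$$

*Step 1: normalizing a violation.* Suppose $x$ violates (11). Both sides shift equally when a constant is added to $x$, and $\mathcal K$ is closed under this operation. We may therefore assume $U(x)<0<\operatorname{trim}_h(x)$. Then $\bar x<0$ and $\widehat\sigma(x)^2\le\bar x^2/\kappa^2$, so by (2),

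$$
q\sum_Sx_i^2=m(m-1)\widehat\sigma(x)^2+qm\bar x^2\le(m\bar x)^2\Big(\frac1{\kappa^2}+\frac1m\Big)\le\frac{(m\bar x)^2}{2L}.
$$

A positive multiple $v\in\mathcal K$ of $x$ thus satisfies

$$
\sum_Sv_i=-2L,\qquad q\sum_Sv_i^2\le2L. \tag{12}
$$

Let $\tau$ be the $(N-h)$th smallest entry of $v$. Since $\operatorname{trim}_h(v)>0$, we have $\tau>0$ and

$$
\sum_{i=1}^N\min\{v_i,\tau\}=(N-h)\operatorname{trim}_h(v)+h\tau\ge h\tau. \tag{13}
$$

*Step 2: a large likelihood ratio.* Set

$$
\lambda=\frac{1-1/G}{1+\tau/u_*},\qquad u=\lambda v .
$$

The interval $[\lambda,\ 1-\lambda\tau/u_*]\subset(0,1)$ has length $1/G$. It therefore contains some $\theta\in\{1/G,\dots,(G-1)/G\}$. Since $\lambda\le\theta$, (12) gives

$$
\sum_S\phi_\theta(u_i)\ge-\lambda\sum_S\Big(v_i+\frac q2v_i^2\Big)\ge\lambda L .
$$

Since $\lambda\tau\le(1-\theta)u_*$, (10) and (13) give

$$
-\sum_{i=1}^N\log\big(q+fe^{\phi_\theta(u_i)}\big)\ge f\lambda h\tau=h\ell\,\frac{\lambda\tau}{u_*}\ge L\,\frac{\lambda\tau}{u_*}.
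$$

When the two bounds are added, the unknown quantile $\tau$ cancels:

$$
\Lambda_{[N]}(\phi_\theta(u))\ge(1-1/G)L\ge L-k. \tag{14}
$$

This cancellation is why the two exponents in (2) combine as a minimum, with no loss in either constant.

*Step 3: localization.* By (12), $\mu(u_S)\le4L$. If $f\mu(u)\le10L$, keep $u$ and $\phi_\theta$.

Otherwise, multiply $u$ by a factor in $(0,1)$ so that $f\mu(u)=10L$. This keeps $\mu(u_S)\le4L$. Use the function $\phi_0(y)=-\chi(y,0)^2$, which is $2$-Lipschitz for $\chi$. For $0\le y\le1$, we have $-\log(q+fe^{-y})\ge f(1-e^{-y})\ge fy/2$. Hence

$$
\Lambda_{[N]}(\phi_0(u))\ge-\mu(u_S)+f\mu(u)/2\ge L .
$$

In both cases (8) holds with $J=410G$ and $t=L-k$, for one of $G$ functions fixed in advance. By Lemma 3 and (7), statement (11) fails with probability at most

$$
G\,\nu J^{Ck}e^{k-L}\le p^r(2+L/r)^{Cr}e^{-L},
$$

after enlarging $C$.

*Step 4: one weight vector for both tests.* Assume (11), fix $z$, and put $x=R(z)$ and $x'=-s(z)$. The function $U$ is convex. So for every $\alpha\in[0,1]$,

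$$
\min_{\pi\in\Pi_h}\langle\pi,\alpha x+(1-\alpha)x'\rangle\le\alpha U(x)+(1-\alpha)U(x').
$$

By the minimax theorem, a single $\pi\in\Pi_h$ satisfies both $\langle\pi,x\rangle\le U(x)$ and $\langle\pi,x'\rangle\le U(x')$. This is (3). If $z$ is certified, then

$$
\operatorname{trim}_h(P(z))\le\langle\pi,R(z)\rangle-c\langle\pi,s(z)\rangle\le-c\,\underline s(z).\qquad\square
$$

### D.3 Proof of Corollary 1

The stated choices give $h<N$ and $L=L_*$. We have $2+L_*/r\le(1+C_1)(2+A/r)$. For $C_1$ large enough, it follows that

$$
Cr\log(2+L_*/r)\le C_1r\log(2+A/r).
$$

The failure probability in Theorem 1 is then at most $p^re^{-A}=\delta$. For the last claim, take the $N-h$ clients with the smallest values $P_i(z)$ and add the model error. □

# E PROOFS OF THE LOWER BOUNDS

In each construction the true loss changes can be taken equal to the polynomials $P_i$. A fit with poised probes and zero ridge reproduces them exactly, so the failures below involve no model error.

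### E.1 Proof of Theorem 2

*Step 1: a product family of steps.* Choose distinct $t_1,\dots,t_{p-1}\in(0,\Delta/\sqrt r]$. Choose polynomials $Q_j$ of degree at most $p$, divisible by $t^2$, with $Q_j(t_{j'})=\mathbf 1\{j=j'\}$. Given numbers $B_{i,a,j}$ and $\epsilon>0$, define

$$
P_i(z)=-\epsilon\mathbf 1^\top z+\sum_{a=1}^r\sum_{j=1}^{p-1}B_{i,a,j}Q_j(z_a).
$$

At $z=(t_{j_1},\dots,t_{j_r})$, put $x_i=\sum_aB_{i,a,j_a}$. All clients have the same positive slope, so $z$ is certified whenever $U(x)\le0$. There are finitely many such steps. For $\epsilon$ small enough, each of them is therefore $h$-false whenever

$$
U(x)\le0<\operatorname{trim}_h(x).
$$

*Step 2: missed clients.* Take $r(p-1)$ disjoint groups $\mathcal G_{a,j}$ of size $b=\lfloor h/r\rfloor+1$, and let $B_{i,a,j}=\mathbf 1\{i\in\mathcal G_{a,j}\}$. Suppose that for each $a$, some group $\mathcal G_{a,j_a}$ is disjoint from $S$. Then $x$ vanishes on $S$, so $U(x)=0$. Also $x\ge0$ has $rb>h$ entries equal to one, so $\operatorname{trim}_h(x)>0$.

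The inclusion indicators of finitely many clients converge to independent Bernoulli($f_0$) variables. The probability of the event above thus tends to

$$
\big[1-\big(1-(1-f_0)^b\big)^{p-1}\big]^r .
$$

*Step 3: Gaussian fluctuations.* Assign each sign pattern $\zeta\in\{\pm1\}^{r\times(p-1)}$ to $\lfloor N/2^{r(p-1)}\rfloor$ clients, and assign $\zeta=0$ to the remaining clients. Let $B_{i,a,j}=\zeta_{i,a,j}+N^{-3/4}$. For every choice of $(j_a)$ and large $N$,

$$
\operatorname{trim}_h(x)\ge rN^{-3/4}-\frac{hr}{N-h}>0 .
$$

By the multivariate hypergeometric central limit theorem, the variables $\sqrt{m/q}\,\bar B_{a,j}$ converge jointly to independent standard normals. Also $\sqrt{m/q}\,\widehat\sigma(x)\to\sqrt r$ in probability. In the limit, some step has $U(x)<0$ as soon as, for each $a$, one of the $p-1$ normals is below $-\kappa/\sqrt r$. This has probability

$$
\big[1-\big(1-\overline\Phi(\kappa/\sqrt r)\big)^{p-1}\big]^r .
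$$

Steps 2 and 3 together prove (4).

*Step 4: consequences.* Mills' lower bound and $1-f_0\ge1/2$ give

$$
\varpi\ge\frac{e^{-L_0/r}}{C\sqrt{1+L_0/r}} . \tag{15}
$$

Since $1-e^{-y}\ge\frac12\min\{1,y\}$ and $p-1\ge p/2$,

$$
\liminf\Psi\ge(2+L_0/r)^{-Cr}\min\{1,p^re^{-L_0}\}.
$$

With Theorem 1, this proves the statement about $\log\Psi$.

Finally, suppose $\limsup\Psi\le\delta\le1/2$. Then (4) gives

$$
(p-1)\varpi\le-\log(1-\delta^{1/r})\le\frac{\delta^{1/r}}{1-2^{-1/r}} .
$$

Thus $\varpi=O_r(e^{-A/r})$, and (15) yields $L_0\ge A-O_r(\log(2+A))$. □

### E.2 Proof of Proposition 1

*Step 1: typical counts.* Take disjoint groups $\mathcal G_{a,j}$, for $a\le r$ and $j\le n$, each of size $b=\lfloor1/f_0\rfloor$. The counts $\xi_{a,j}=|S\cap\mathcal G_{a,j}|$ converge to independent binomial variables. Each has mean at most $1$ and vanishes with probability $(1-f_0)^b\ge1/4$.

Call $\xi\in\{0,\dots,b\}^n$ *typical* if its sum is at most $2n$ and at least $n/8$ of its entries vanish. There are at most $\binom{3n}n\le8^n\le p-2$ typical vectors. By the Chernoff and Hoeffding bounds, all $r$ rows $\xi_a$ are typical with limiting probability at least $1-r(e^{-n/3}+e^{-n/32})$.

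*Step 2: the gradient records the counts.* Fix $\epsilon'>0$ with $\kappa\epsilon'(b+1)^n<1$. Give a client in $\mathcal G_{a,j}$ the gradient $g_i=-\epsilon(\mathbf 1+\epsilon'(b+1)^j\mathbf e_a)$, and give all other clients $g_i=-\epsilon\mathbf 1$. All Hessians at the origin will be zero, so $\mathbf d=-\widehat{\mathbf g}/\epsilon_H$.

For small $\epsilon$ we have $\eta_{\max}=\eta_0$. The largest candidate $z=\eta_0\mathbf d$ then has coordinates $z_a=t(\xi_a)$, where

$$
t(\xi)=\frac{\eta_0\epsilon}{\epsilon_H}\Big(1+\frac{\epsilon'}m\sum_{j=1}^n(b+1)^j\xi_j\Big).
$$

The map $t$ is positive and injective. The ratios $s_i(z)/(\epsilon\mathbf 1^\top z)$ lie in $[1,1+\epsilon'(b+1)^n]$. Since $\widehat\sigma$ is at most the range of the entries, $\underline s(z)>0$.

*Step 3: the higher-order terms decode the counts.* Choose $Q_j$ of degree at most $p$, divisible by $t^3$, with $Q_j(t(\xi))=\mathbf 1\{\xi_j=0\}$ for all typical $\xi$. This is possible because there are at most $p-2$ conditions. Set

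$$
P_i(z)=g_i^\top z+B\,Q_j(z_a)\quad(i\in\mathcal G_{a,j}),\qquad P_i(z)=g_i^\top z\quad\text{otherwise}.
$$

Suppose all rows are typical. The added term then vanishes for every sampled client, so $U(R(z))=-(1-c)\underline s(z)<0$, and ProbFedZO takes the step $z$. The added term equals $B$ for at least $rbn/8>h$ clients and is zero for the rest. For $B$ large, the step is $h$-false. □

### E.3 Proof of Proposition 2

The polynomials of degree at most $p$ with no constant or linear term form a space of dimension $D$. No nonzero member vanishes on an open set. Hence there are points $z^1,\dots,z^D\in\Omega$, with positive coordinates, at which their values can be prescribed freely. Choose $Q_i$ in this space with

$$
Q_i(z^j)=1-2m\,\mathbf 1\{i=j\},
$$

and put $P_i(z)=-\epsilon\mathbf 1^\top z+Q_i(z)$. The slope test passes at every $z^j$, with zero variance.

Let $x=(Q_i(z^j))_{i\le N}$. The true variance of $\bar x$ is $4qm/N\le1/\kappa^2$. If $j\in S$, then $\bar x=-1$, so the exact-covariance test certifies $z^j$. On the other hand, $N-h>N/2\ge2m$, so

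$$
\operatorname{trim}_h(x)=1-\frac{2m}{N-h}>0 .
$$

For small $\epsilon$, the step is therefore $h$-false.

The sample meets $\{1,\dots,D\}$ with probability at least $1-(1-m/N)^D\ge1-e^{-D/(5\kappa^2)}$. The final claim follows from $-\log(1-\delta)\le2\delta$ for $\delta\le1/2$. □
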